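# Causal Graphs on Which No Linear Model Is Uniformly Faithful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faithfulness is usually defended on the ground that the linear models violating it have measure zero. We show that on many large sparse graphs no choice of parameters avoids cancellation. On a connected directed acyclic graph that is periodic in two or more dimensions and has a time direction, *every* stable stationary linear Gaussian model is unfaithful, if infinite conditioning sets are allowed. For finite graphs we study uniform faithfulness: partial correlations stay away from ±1, and those of d-connected variables stay away from zero by a fixed function of the length of the connection. Whatever the function, no linear model meets this condition on large boxes of such a periodic graph. With probability tending to one, none meets it on a randomly ordered random regular graph of degree at least three. When the function is exponential, the condition forces bounded treewidth among graphs of bounded degree and depth in which every endogenous variable has at least three parents. The variables whose dependence is cancelled are in general not adjacent.

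## 1. Introduction

Inference from vanishing partial correlations to causal structure assumes that the graph accounts for every partial correlation that vanishes. In this paper we do three things:

1. We formulate a version of this assumption that is uniform in the number of variables.
2. We identify a graphical configuration that makes it impossible to satisfy.
3. We find that configuration in lattices, in random graphs, and in a class of graphs of large treewidth.

Section 2 states the results. The proofs are in the Technical Appendix.

### 1.1 The Problem

The path model algorithm of Spirtes, Glymour, Scheines and Sorensen (1990) examines every conditioning set. Its correctness theorem assumes that the distribution is perfectly represented by, or *faithful* to, a directed acyclic graph (DAG). Their report gives two reasons for accepting this. Every DAG perfectly represents some distribution, and, by their Theorem 4, almost every linear model on a given DAG is faithful. Both reasons concern one fixed finite graph. The authors wanted methods for many variables, and they found their procedure less reliable on fifteen variables than on small subsets. Do the two reasons survive as the graph grows?

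The measure-zero theorem has been extended to discrete networks (Meek 1995) and, in topological form, to nonparametric ones (Boeken, Forré and Mooij 2024). For finite samples, Zhang and Spirtes (2003) and Kalisch and Bühlmann (2007) assume *strong* faithfulness, a lower bound on the nonzero partial correlations. The work closest to ours is that of Uhler, Raskutti, Bühlmann and Yu (2013), who show that the parameters violating strong faithfulness can occupy most of the parameter space. Particular unfaithful systems arise from feedback control (Kennaway 2015) and from constraining parameters to be equal (Boege et al. 2024).

A volume bound leaves open the possibility that well-chosen coefficients behave well. Indeed, the bounds of Uhler et al. tend to one even on rooted trees, where no paths cancel. We ask whether good coefficients exist at all.

### 1.2 Uniform Faithfulness

A *linear model* on a DAG $G$ with vertex set $V$ is a system $X=\Lambda X+\varepsilon$. Here $\Lambda_{vu}=0$ unless $u\to v$, and the errors are independent centered Gaussians with positive variances. We write $\rho_{ab\cdot S}$ for the partial correlation of $X_a$ and $X_b$ given $X_S$.

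A walk is *active* given $S$ if every occurrence of a collider is in $S$ and every other occurrence of a vertex is outside $S$. Let $\ell(a,b\mid S)$ be the least length of an active walk from $a$ to $b$. It is finite exactly when $a$ and $b$ are d-connected given $S$.

Correlation decays along long paths, so a single lower bound on all nonzero partial correlations can fail for trivial reasons. We let the bound depend on the length in an arbitrary way. (Sondhi and Shojaie (2019) also treat short and long paths differently.)

**Definition.** Let $\varphi:\{1,2,\dots\}\to(0,\tfrac12]$ be nonincreasing. A linear model is **$\varphi$-faithful** if
$$\varphi(\ell(a,b\mid S))\le|\rho_{ab\cdot S}|\le 1-\varphi(1)$$
whenever $a$ and $b$ are d-connected given $S$. It is **$(k,\delta)$-regular** if $|\rho_{ab\cdot S}|\le1-\delta$ always, and $|\rho_{ab\cdot S}|\ge\delta$ whenever $\ell(a,b\mid S)\le k$.

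An upper bound of this kind is also assumed by Kalisch and Bühlmann (2007). A $\varphi$-faithful model is $(k,\varphi(k))$-regular for every $k$.

The condition can be met on arbitrarily large graphs. Take a rooted tree in which each vertex has at most $\Delta$ children. Give it unit error variances, and set all coefficients equal to $1/(2\Delta)$. The precision matrix has eigenvalues in $[1/4,9/4]$, so $1-\rho^2\ge1/9$ always, and adjacent variables have $|\rho|\ge 2/(9\Delta)$. Partial correlations multiply along active paths. The model is therefore $\varphi$-faithful with $\varphi(\ell)=(18\Delta)^{-\ell}$.

## 2. Results

We answer three questions:

1. Are stationary models of processes in space and time typically faithful?
2. Does a typical sparse graph carry any uniformly faithful model?
3. Does uniform faithfulness restrict the structure of the graph?

### 2.1 Stationary Models

A DAG is **periodic** of dimension $d$ if $V=F\times\mathbb Z^d$ with $F$ finite, degrees are finite, and the edge set is invariant under translation. It has a **time direction** if some function $\tau(f,z)=\tau_f+\langle\xi,z\rangle$, with $\xi\ne0$, increases strictly along every edge. We write $G_N$ for the subgraph induced on $F\times[-N,N]^d$.

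A model is **stationary** if its coefficients and error variances are invariant under translation. It is **stable** if $I-\Lambda$ has a bounded inverse on $\ell^2(V)$ whose $(v,u)$ entry vanishes unless $u$ is $v$ or an ancestor of $v$. In that case $X=(I-\Lambda)^{-1}\varepsilon$.

**Theorem I.** *Let $G$ be a connected periodic DAG of dimension $d\ge2$ with a time direction.*

*(a) Every stable stationary linear model on $G$ is unfaithful. That is, there are vertices $a,b$ and a possibly infinite set $S$ such that $a$ and $b$ are d-connected given $S$ and $\rho_{ab\cdot S}=0$.*

*(b) There is a $k$ such that for every $\delta\in(0,\frac12]$ there are $L_0,C,\gamma>0$ with the following property. For all large $N$, every $(k,\delta)$-regular linear model on $G_N$, stationary or not, has a triple with*
$$\ell(a,b\mid S)\le L_0,\qquad|\rho_{ab\cdot S}|\le Ce^{-\gamma N}.$$
*In particular, for each $\varphi$ and all large $N$, no linear model on $G_N$ is $\varphi$-faithful.*

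For example, the model
$$X_{t,i}=\beta_1X_{t-1,i-1}+\beta_2X_{t-1,i}+\beta_3X_{t-1,i+1}+\varepsilon_{t,i}$$
is unfaithful for every coefficient vector with $|\beta_1|+|\beta_2|+|\beta_3|<1$. On a finite graph the faithful parameters have full measure. Here there are none.

The restriction $d\ge2$ cannot be dropped, because a stable scalar first-order autoregression with nonzero coefficient is faithful.

### 2.2 Random Graphs

**Theorem II.** *Fix $\Delta\ge3$ and any $\varphi$. Orient a uniformly random $\Delta$-regular graph on $N$ vertices by an independent, uniformly random ordering of its vertices. The probability that the resulting DAG carries a $\varphi$-faithful linear model tends to zero as $N\to\infty$.*

Only the graph is random. The coefficients may be chosen afterwards, with full knowledge of it.

### 2.3 Treewidth

The *depth* of a DAG is the length of its longest directed path.

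**Theorem III.** *For all $\Delta$, $D$ and $\lambda\in(0,\frac12]$ there is a $w$ with the following property. Let $G$ be a finite DAG of maximum degree at most $\Delta$ and depth at most $D$, in which every vertex with a parent has at least three parents. If some linear model on $G$ is $\varphi$-faithful with $\varphi(\ell)=\lambda^\ell$, then the skeleton of $G$ has treewidth at most $w$.*

Within this class, then, the assumption that d-connections are detectable at an exponential rate already implies that the graph is tree-like.

### 2.4 The Source of the Cancellations

All three theorems follow from Theorem IV of the Appendix. Its mechanism has three steps.

1. Every cycle of the skeleton contains a collider. Whatever the signs of the coefficients, we can condition on the collider, or leave it free, so that the two routes around the cycle have opposite signs.
2. Sliding one endpoint around the cycle makes the two routes comparable in size.
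3. Conditioning on variables along long branches that leave the cycle adjusts the ratio of the routes. Deeper variables give finer adjustments. With enough branches these adjustments leave no gaps, and the ratio can be driven to one.

The last step adapts the idea behind Kakeya's (1914) theorem on subsums of series, and behind theorems that sums of Cantor sets contain intervals (Cabrelli, Hare and Molter 1997; Astels 2000). The first step is what makes the result hold for all parameter values. It has no counterpart for undirected graphs, where totally positive Gaussian models are faithful (Fallat et al. 2017).

## 3. Work Remaining

The results have the following limits.

1. The cancelled pairs are in general not adjacent, and their distance depends on $\varphi$. The theorems do not contradict adjacency and orientation faithfulness (Ramsey, Zhang and Spirtes 2006), and they do not show that the path model algorithm errs. They show that, on these graphs, uniform guarantees have to rest on restricted assumptions, because the unrestricted one holds for no parameter value.
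2. We do not know whether the bound on depth can be removed from Theorem III, and we have not characterized the graphs that carry uniformly faithful models.
3. The proofs use only covariances. For non-Gaussian errors they concern partial correlations, and say nothing about conditional independence.

# TECHNICAL APPENDIX

## A.1 Suns

A set $A$ is *ancestral* if it contains the parents of its members. Its *moral graph* $H_A$ joins two vertices of $A$ if they are adjacent in $G$ or have a common child in $A$. We write $H=H_V$.

For $W\subseteq A$, the precision matrix of $X_W$ given $X_{A\setminus W}$ vanishes at pairs that are not adjacent in $H_A$. Separation in $H_A[W]$ therefore implies conditional independence (Lauritzen 1996). Section A.5 verifies this for stable stationary models.

**Definition.** A **$g$-sun** consists of an ancestral set $A$, a vertex $c\notin A$ whose parents lie in $A$, and a finite tree $\mathcal T\subseteq H_A$ with vertex set $W$, such that the following hold.

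* **(S1)** $\mathcal T$ consists of a path $Y$ from $p$ to $q$ (the *rim*), paths (*rays*), and pendant vertices attached to the rays (*switches*). The rays start at distinct vertices of $Y$ (their *feet*) and are otherwise disjoint from $Y$ and from one another. Among any $g$ consecutive vertices of a ray, one carries a switch.
* **(S2)** $Y$ is an induced path of $H_A$, and so is each ray with its foot removed. Vertices of $W$ that are adjacent in $H_A$ are at distance at most $g$ in $\mathcal T$.
* **(S3)** The parents of $c$ in $W$ are exactly $p$ and $q$.
* **(S4)** From each vertex of $W$ with two parents in $W$, a directed path of length at most $g$ leads into $A\setminus W$.

**Theorem IV.** *For all $g$ and $\delta\in(0,\frac12]$ there are $R,C,\gamma>0$ with the following property. Put $k=120g^2$. Suppose $G$ contains a $g$-sun with a rim of length $L$ and at least $R$ rays of length at least $n$. Then every $(k,\delta)$-regular linear model on $G$ has a triple with*
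$$\ell(a,b\mid S)\le kL,\qquad|\rho_{ab\cdot S}|\le Ce^{-\gamma n}.$$
*Here $G$ is finite, or $G$ is periodic and the model is stable and stationary.*

## A.2 Proof of Theorem IV

Put $\theta=1-\delta$. Constants in $O(\cdot)$ and $\asymp$ depend only on $\delta$. We often use the following consequence of regularity:

$(*)$ Conditioning on one more variable multiplies a variance by $1-\rho^2\in[\delta,1]$.

### A.2.1 Marking the Sun

Deleting rays and switches preserves (S2)–(S4). Keep only rays whose feet are at distance at least $10g$ from each other and from $p$ and $q$. At least $R/(10g)-3$ remain. On each ray keep switches $w_1,w_2,\dots$ whose points of attachment follow the foot, and one another, at intervals between $10g$ and $11g$.

Mark the vertices of the rim at distance at least $2g$ from every foot. Call them $p=y_0,y_1,\dots,y_m=q$, in order. At most one foot lies between consecutive marks. On each ray, mark the vertex $x_{i-1}$ lying $2g$ steps before the attachment of $w_i$. Thus $w_i$ is attached between $x_{i-1}$ and $x_i$.

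Let $B=A\setminus W$. From now on everything is conditional on $X_B$.

**(P1)** If a marked vertex $z$ separates two sets in $\mathcal T$, it separates them in $H_A[W]$.

To see this, take an edge of $H_A[W]$ whose $\mathcal T$-path contains $z$. Both its ends are within distance $g$ of $z$, so they lie on the induced path through $z$. Hence the edge belongs to $\mathcal T$.

It follows that $\rho_{uv\cdot S}=\rho_{uz\cdot S}\,\rho_{zv\cdot S}$ whenever $z$ separates $u$ from $v$ and $S\subseteq W\setminus\{u,v,z\}$.

**(P2)** $X_c=\mu X_p+\nu X_q+\varepsilon_c$, where $\varepsilon_c$ is independent of $X_A$. Write $\omega$ for its variance.

**(P3)** If $u,v\in W$ are at distance $j$ in $\mathcal T$, and $S\subseteq W$ avoids the path between them, then $\ell(u,v\mid B\cup S)\le6gj$. In particular, $|\rho_{uv\cdot S}|\ge\delta$ if $j\le20g$.

To see this, replace each edge of the path that is not an edge of $G$ by two edges through a common child in $A$. A collider of this walk that is outside $B\cup S$ has two parents in $W$. At each such collider, insert a trip down the path given by (S4), as far as its first vertex in $B\cup S$, and back. The resulting walk is active and has length at most $2j+4gj$.

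A *setting* is a set $T$ of switches. We write $\sigma$ and $\rho$ for covariances and correlations given $B\cup T$. By (P3), consecutive marks have $\delta\le|\rho|\le\theta$ in every setting.

### A.2.2 The Effect of a Switch

Fix a ray whose foot lies between $y_{j-1}$ and $y_j$. To *flip* a switch $w$ of this ray is to add it to $T$ or remove it from $T$. Primes denote values after the flip. Let $\kappa=\sigma'_{x_0x_0}/\sigma_{x_0x_0}-1$.

By (P1), the flip does not change the conditional law of the rim given $X_{x_0}$. So for rim vertices $u,v$,
$$\sigma'_{uv}=\sigma_{uv}+\kappa\,\frac{\sigma_{ux_0}\sigma_{x_0v}}{\sigma_{x_0x_0}}.\tag{1}$$

Let $\rho_w$ be the correlation of $x_0$ and $w$ in the setting $T\setminus\{w\}$. Adding $w$ gives $\kappa=-\rho_w^2<0$. Removing $w$ gives $\kappa=\rho_w^2/(1-\rho_w^2)>0$.

Put $\pi_i(T)=\rho_{x_0x_i}^2$, so that $\pi_0=1$.

**Lemma 1.** *Suppose the ray extends at least to $x_{i+2}$.*

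*(a) $\delta^2\pi_i(T)\le\pi_{i+1}(T)\le\theta^2\pi_i(T)$.*

*(b) If $T$ and $T'$ agree on $w_1,\dots,w_i$, then $\pi_i(T')\ge\delta^4\pi_i(T)$.*

*(c) Flipping $w_{i+1}$ or $w_{i+2}$ gives $|\kappa|\asymp\pi_i(T)$.*

*Proof.* Part (a) follows from (P1) and (P3).

For (b), let $i\ge1$ and let $K$ be the precision matrix of $(X_{x_0},X_{x_i})$. Then $\pi_i=K_{12}^2/(K_{11}K_{22})$. By (P1), $K_{12}$ depends only on the state of $w_1,\dots,w_i$. The same is true of
$$\operatorname{Var}(x_0\mid x_i,y_{j-1},y_j)\quad\text{and}\quad\operatorname{Var}(x_i\mid x_0,w_{i+1},x_{i+1}).$$
By $(*)$, the variances $1/K_{11}$ and $1/K_{22}$ exceed these by factors in $[1,\delta^{-2}]$. This proves (b).

For (c), (P1) and (P3) give $\rho_w^2\asymp\pi_i(T\setminus\{w\})$. By (b), this is $\asymp\pi_i(T)$. Finally, $1-\rho_w^2\ge\delta$. ∎

### A.2.3 Two Routes of Opposite Sign

Start from the setting $T_0$ consisting of all odd-numbered switches. As $t$ runs from $0$ to $m$, the quantity $\log|\rho_{py_t}/\rho_{y_tq}|$ decreases from a positive value to a negative one, in steps of at most $2\log(1/\delta)$. So there is a mark $b=y_t$, with $0<t<m$, at which
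$$|\rho_{pb}|\asymp|\rho_{bq}|\quad\text{in the setting }T_0.\tag{2}$$
This $b$ is fixed from now on.

Put $s_p=\operatorname{Var}(p\mid b)$ and $s_q=\operatorname{Var}(q\mid b)$. Since $p$ is a parent of $c$, the number
$$\rho_{cp\cdot q}^2=\frac{\mu^2\operatorname{Var}(p\mid q)}{\mu^2\operatorname{Var}(p\mid q)+\omega}$$
lies in $[\delta^2,1-\delta]$. The same holds with $p$ and $q$ exchanged. Together with $(*)$, this gives in every setting
$$\mu^2\sigma_{pp}\asymp\mu^2s_p\asymp\omega\asymp\nu^2s_q\asymp\nu^2\sigma_{qq}.\tag{3}$$

The product $\mu\nu\sigma_{pb}\sigma_{qb}$ is nonzero. In **Case 1** it is negative at $T_0$, and we put $\Theta=|\nu/\mu|$. In **Case 2** it is positive at $T_0$, and we put $\Theta=|\mu\nu|s_p/(\nu^2s_q+\omega)$. In either case define
$$h(T)=\log|\sigma_{pb}/\sigma_{qb}|-\log\Theta.$$
By (3), $\Theta\asymp(\sigma_{pp}/\sigma_{qq})^{1/2}$ in both cases. So (2) gives $h(T_0)=O(1)$.

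**Lemma 2.** *Suppose $\sigma_{pb}$ and $\sigma_{qb}$ have the same signs at $T$ as at $T_0$. Then $|\rho_{cb}|=O(|1-e^{-h}|)$ in Case 1, and $|\rho_{pb\cdot c}|=O(|1-e^{-h}|)$ in Case 2.*

*Proof.* In Case 1,
$$\sigma_{cb}=\mu\sigma_{pb}+\nu\sigma_{qb}=\mu\sigma_{pb}(1-e^{-h}).$$
By (3), $\mu^2\sigma_{pp}=O(\omega)$, and $\omega\le\sigma_{cc}$. The claim follows.

In Case 2, put $\alpha=\sigma_{pb}/\sigma_{bb}$ and $\alpha'=\sigma_{qb}/\sigma_{bb}$. Given $X_b$, the variables $X_p$ and $X_q$ are independent, and $X_c$ has variance $v=\mu^2s_p+\nu^2s_q+\omega$. The coefficient of $X_b$ in the regression of $X_p$ on $(X_b,X_c)$ is therefore
$$\alpha-\frac{\mu s_p(\mu\alpha+\nu\alpha')}{v}=\alpha\,\frac{\nu^2s_q+\omega}{v}\,(1-e^{-h}).$$
To obtain $\rho_{pb\cdot c}$ we multiply by $(\operatorname{Var}(b\mid c)/\operatorname{Var}(p\mid c))^{1/2}$. By $(*)$, this factor is at most $(\sigma_{bb}/(\delta\sigma_{pp}))^{1/2}$. Hence $|\rho_{pb\cdot c}|\le\delta^{-1/2}|1-e^{-h}|$. ∎

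By (P3), the pair in Lemma 2 is joined by an active walk of length at most $6gL+1\le kL$, in every setting. It remains to make $h$ small.

### A.2.4 Adjusting the Ratio

Call a ray *usable* if its foot is separated from each of $p$, $b$ and $q$ by more than $j_0$ marks. The constant $j_0$ is fixed in the next proof. All but $O(j_0)$ rays are usable.

**Lemma 3.** *There are $\pi_*\in(0,1)$ and $c_1,C_1>0$, depending only on $\delta$, with the following property. Suppose a usable ray has $\pi_i(T)\le\pi_*$, and exactly one of its switches $w_{i+1},w_{i+2}$ is in $T$. Then flipping one of them raises $h$ and flipping the other lowers it. Each change has size between $c_1\pi_i(T)$ and $C_1\pi_i(T)$. Neither flip changes the sign of $\sigma_{pb}$ or $\sigma_{qb}$.*

*Proof.* Suppose the foot lies between $y_{j-1}$ and $y_j$, on the side of $b$ toward $p$. Put
$$J=\frac{\rho_{y_{j-1}x_0}\,\rho_{x_0y_j}}{\rho_{y_{j-1}y_j}},$$
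evaluated at $T$. By (P3), $\delta^2\le|J|\le1/\delta$. From (1) and (P1), the flip has these effects:

* it multiplies $\sigma_{pb}$ by $1+\kappa J$;
* it multiplies $\sigma_{qb}$ and $\sigma_{bb}$ by $1+\kappa\rho_{x_0b}^2$;
* it multiplies $\sigma_{pp}$ by $1+\kappa\rho_{px_0}^2$;
* it leaves $s_q$ unchanged.

The numbers $\rho_{x_0b}^2$, $\rho_{px_0}^2$ and $\rho_{pb}^2$ are at most $\theta^{2j_0}$. Since $s_p=\sigma_{pp}(1-\rho_{pb}^2)$, for small $\kappa$ the change in $\log s_p$ is $O(|\kappa|\theta^{2j_0})$. So $h$ changes by
$$\kappa J+O(\kappa^2)+O(|\kappa|\theta^{2j_0}).$$

For a foot on the other side of $b$, the same calculation gives this expression with $-\kappa J$ in place of $\kappa J$. Here we use that $\log(\nu^2s_q+\omega)$ changes by no more than $\log s_q$ does.

Choose $j_0$ large and $\pi_*$ small. By Lemma 1(c), we can arrange that the error terms total at most $|\kappa J|/2$ and that all the factors above are positive. The two flips have the same $J$ and have $\kappa$ of opposite signs. This proves the lemma. ∎

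Put $\eta_r=\pi_*\delta^{9r}$. We proceed in rounds $r=0,1,2,\dots$. In round $r$ we visit each usable ray once and do the following.

1. Find the least even $i$ with $\pi_i(T)\le\eta_r$, where $T$ is the current setting.
2. Flip whichever of $w_{i+1},w_{i+2}$ moves $h$ in the direction of zero. If $h=0$, flip either.

The least choice of $i$ and Lemma 1(a) give
$$\delta^4\eta_r\le\pi_i(T)\le\eta_r.\tag{4}$$

We check that the two switches have not been touched before. Let $i'$ be the index used on this ray in round $r-1$. The switches $w_1,\dots,w_{i'}$ have not changed since it was chosen. By (4) and Lemma 1(b), we now have $\pi_{i'}(T)\ge\delta^8\eta_{r-1}>\eta_r$. So $i\ge i'+2$. The pair $w_{i+1},w_{i+2}$ is therefore as it was in $T_0$, and Lemma 3 applies.

Each flip in round $r$ replaces $|h|$ by at most $\max(|h|-c_1\delta^4\eta_r,\;C_1\eta_r)$. Choose $R$ so large that the number $R_1$ of usable rays satisfies
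$$R_1c_1\delta^4\ge\max\bigl(|h(T_0)|/\pi_*,\;C_1\delta^{-9}\bigr).$$
This choice depends only on $g$ and $\delta$, because $h(T_0)=O(1)$. By induction, $|h|\le C_1\eta_r$ at the end of round $r$.

Since $\pi_i\le\theta^{2i}$, round $r$ uses only indices $i=O(r+1)$. Each ray has at least $n/(11g)-2$ marks, so for large $n$ we can carry out a number of rounds proportional to $n$. Lemma 2 then gives the required bound. Small $n$ is covered by enlarging $C$. This proves Theorem IV. ∎

## A.3 Proof of Theorem II

We use two standard facts about random $\Delta$-regular graphs (Bollobás 1980; Janson, Łuczak and Ruciński 2000, Chapter 9).

* The number of cycles of fixed length $L$ converges in law to a Poisson variable with mean $(\Delta-1)^L/(2L)$.
* With probability tending to one, no subgraph of a given bounded size has more edges than vertices.

Take $g=10$ and $\delta=\varphi(120g^2)$, and let $R$ be as in Theorem IV. Fix $\epsilon>0$. We will choose $L$ and then $n$, both independent of $N$, with $n$ a multiple of three.

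For large $L$ and $N$, with probability at least $1-\epsilon$ there is a cycle $O$ of length $L$ whose $(n+3)$-neighborhood contains no other cycle. Select $O$ without looking at the ordering. Generate the ordering from independent uniform labels.

Call $v\in O$ *good* if it is earlier than both its neighbors on $O$, and the tree hanging from $v$ contains a path $v,u_1,\dots,u_n$ in which each $u_{3i+2}$ is later than $u_{3i+1}$ and $u_{3i+3}$. Explored three vertices at a time, such paths form a Galton–Watson process. Its mean offspring after the first generation is $(\Delta-1)^3/3>1$. So $v$ is good with probability bounded below, independently of $n$.

These events are independent for vertices spaced three apart on $O$. For large $L$ there are therefore at least $R$ good vertices with probability at least $1-\epsilon$.

The probability that a directed path of length $n$ starts on $O$ is at most $L\Delta^n/n!$. This is less than $\epsilon$ for large $n$. Suppose there is no such path, and let $c$ be the latest vertex of $O$. Then all descendants of $c$ lie in the tree hanging from $c$. Let $A$ consist of all vertices other than $c$ and its descendants.

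Take the path $O-c$ and the paths $v,u_1,\dots,u_n$ from the good vertices. On each of these paths, delete every collider and join its two parents by their moral edge. This gives a rim, and rays of length at least $n/2$.

Between the colliders $u_{3i+2}$ and $u_{3i+5}$ lies a vertex that is earlier than both its neighbors on the path. Attach a third neighbor of that vertex as a switch.

The resulting tree is an induced subgraph of $H_A$, and no vertex in it has two parents in it. It is therefore a $10$-sun. By Theorem IV, a $\varphi$-faithful model would satisfy $\varphi(kL)\le Ce^{-\gamma n/2}$, which is false for large $n$. So the probability in Theorem II has upper limit at most $3\epsilon$. ∎

## A.4 Thick Suns

For Theorems I and III it is easier to find a sun made of small connected sets.

**Definition.** Let $\Gamma$ be a graph consisting of a cycle $\Gamma_0$ and paths $\Gamma_1,\dots,\Gamma_R$. The paths start at distinct nodes of $\Gamma_0$ and are otherwise disjoint from it and from one another. A **thick sun of width $s$** assigns to each node $z$ of $\Gamma$ a *cell* $Z(z)\subseteq V$ of size at most $s$, such that the following hold.

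* **(T1)** Each cell is connected in $H$ and is not contained in an induced path of $H$. The cells of adjacent nodes have connected union.
* **(T2)** Cells whose nodes are more than $s$ apart in $\Gamma$ are disjoint and nonadjacent in $H$.
* **(T3)** From each vertex in a cell, a directed path of length at most $s$ leads to a vertex that is in no cell.

Distances between cells refer to their nodes in $\Gamma$. Given a set $A$, call $\Gamma_j$ **spoiled** if a directed path of length at most $s$ (possibly zero) leads to $V\setminus A$ from some cell within distance $2s$ of $\Gamma_j$.

**Lemma 4.** *For every $s$ there is a $g$ with the following property. Suppose $G$ has a thick sun of width $s$, whose cycle has length $L\ge100s$ and whose $R$ paths have length at least $n\ge100s$. Fix a linear order of $V$ in which parents precede children. Then there are a cycle $O$ of $H$ and an ancestral set $A$ such that:*

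*(i) $O$ meets a cell within distance $s$ of each node of $\Gamma_0$. The set $V\setminus A$ consists of the common children of two vertices of $O$ and their descendants. All of these are later than every vertex of $O$.*

*(ii) $G$ contains a $g$-sun with a rim of length at most $sL$ and at least $R/g-g-R'$ rays of length at least $n/s$. Here $R'$ is the number of spoiled paths.*

*Proof.* **The cycle.** Let $Z_0$ be the union of the cells of $\Gamma_0$. Give each vertex of $Z_0$ the position, in $\mathbb Z/L$, of one cell containing it. By (T2), an edge of $H[Z_0]$ changes position by at most $s$, so closed walks have winding numbers. By (T1), some closed walk has winding number one.

Let $O$ be a shortest closed walk in $H[Z_0]$ with nonzero winding number. A repeated vertex or a chord would split $O$ into two shorter closed walks, one of them with nonzero winding number. So $O$ is an induced cycle. Its length is between $4$ and $sL$, and it comes within $s$ of every position.

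Two vertices of $O$ whose positions differ by $t$ are joined in $H[Z_0]$ by a path of length at most $s(t+1)$. By the same splitting argument, they are within that distance along $O$.

**The rays.** Keep only paths $\Gamma_j$ whose first nodes are at least $20s$ apart. Let $Z_j$ be the union of the cells within distance $s$ of $\Gamma_j$. It is connected and meets $O$. Let $P_j$ be a shortest path in $H[Z_j]$ from $O$ to a fixed vertex in the last cell of $\Gamma_j$.

The path $P_j$ is induced and meets $O$ only at its first vertex. By (T2), it has length at least $n/s$ and comes within $s$ of every node of $\Gamma_j$. Because it is a shortest path, vertices of $P_j$ in nearby cells are at bounded distance along $P_j$.

For every $20s$-th node of $\Gamma_j$, consider the union of the cells within distance $s$ of that node. This union is connected and meets $P_j$. By (T1), it is not contained in $P_j$. So it contains a vertex outside $P_j$ and adjacent to $P_j$, which we attach as a switch.

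We now have a graph with exactly one cycle. Switches occur at bounded intervals along its rays. By (T2), any two of its vertices that are adjacent in $H$ are at bounded distance in it. All these bounds depend only on $s$.

**The collider.** The latest vertex of $O$ lies on an edge of $O$ that is not an edge of $G$. Otherwise its two neighbors would be its parents, and they would form a chord.

For each edge of $O$ that is not an edge of $G$, take the earliest common child of its ends. Let $c$ be the latest of these children, and let $pq$ be the corresponding edge. Then $c$ is later than all of $O$. The parents of $c$ form a clique in $H$, so only $p$ and $q$ among them lie on $O$.

Obtain $A$ by deleting from $V$ the common children of $p$ and $q$ and all their descendants. No deleted vertex is earlier than $c$. So $A$ contains $O$ and the parents of $c$, and $H_A$ contains every edge of $O$ except $pq$. This proves (i). Let the rim be $O$ with the edge $pq$ removed.

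Discard the spoiled rays. Discard also the boundedly many rays with feet so near $pq$ that removing this edge affects the distance bound in (S2). The remaining rays and switches lie in $H_A$ and contain no parent of $c$. So (S1)–(S3) hold for a suitable $g$.

Finally, a vertex of $W$ with two parents in $W$ lies in a triangle of $H_A[W]$. Since the rim is induced, that triangle contains a vertex off the rim. The vertex therefore lies in a cell within $2s$ of an unspoiled path. The directed path given by (T3) then ends in $A\setminus W$, which gives (S4). ∎

## A.5 Proof of Theorem I

### A.5.1 Finding the Sun

Let $H^\circ$ be the subgraph of $H$ induced on the vertices that have children. The neighbors of a sink in $H$ are its parents, and they form a clique. So $H^\circ$ is connected. It is periodic, so its balls grow at least quadratically, and it has a vertex of degree at least three.

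Choose a finite connected set $Z_*$ in $H^\circ$ that contains such a vertex, three of its neighbors, and its translates by $\pm e_1,\dots,\pm e_d$. The translates $Z_*+z$ along any lattice path satisfy (T1).

Let $\mathcal D$ be the finite set of vectors $z\ne0$ for which some directed path of length at most $|F|$ leads from a vertex $y$ to $y+z$. Since $d\ge2$, there are linearly independent integer vectors $u,v$, neither parallel to a member of $\mathcal D$, with $\langle\xi,v\rangle>0$.

Draw a large parallelogram with sides parallel to $u$ and $v$. From its earlier side parallel to $u$, draw $R$ widely spaced segments in the direction $-v$, away from the corners. Replace all segments by periodic lattice paths that stay within a bounded distance of them. This gives $\Gamma$. Let its cells be the corresponding translates of $Z_*$. Because the angles are fixed, (T2) holds with a width independent of $R$ and of the lengths.

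To check (T3), let $x$ be a vertex in a cell. Sinks are in no cell, so we may assume that a directed path of length $|F|$ starts at $x$. Two of its vertices are translates $y$ and $y+z$, with $z\in\mathcal D$. Then $y+iz$ is reached from $x$ in at most $(i+1)|F|$ steps.

Since $z$ is parallel to neither $u$ nor $v$, the cells along any one segment contain at most $i_0$ terms of this progression. The number $i_0$ does not depend on the lengths or the spacing. With wide enough spacing, the first $3i_0+1$ terms meet the cells of at most three segments. One of these terms is therefore in no cell. This proves (T3), again with a width independent of $R$ and of the lengths.

Order the vertices by $\tau$, breaking ties arbitrarily, and apply Lemma 4. By part (i), every vertex of $V\setminus A$ is later than a vertex of $O$ near the later side of the parallelogram. The paths $\Gamma_j$ run backward in time from the earlier side. So none is spoiled if the sides parallel to $v$ are long enough in terms of $R$.

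We conclude that there is a $g=g(G)$ with the following property. For every $R$ there is an $L$ such that, for every $n$, $G$ contains a $g$-sun with a rim of length at most $L$ and $R$ rays of length at least $n$.

For fixed $R$, this sun and all the vertices needed to verify (S1)–(S4) lie in a box of side proportional to $n$. Intersecting $A$ with the box gives a sun in $G_N$ with $n$ proportional to $N$. Theorem IV now proves part (b).

### A.5.2 Exact Cancellation

Consider a stable stationary model, and let $\Omega$ be the diagonal matrix of error variances. For ancestral $A$, stability implies that $X_A$ depends only on $\varepsilon_A$. Its covariance operator is bounded and has the bounded inverse
$$K^A=(I-\Lambda_{AA})^{\mathsf T}\,\Omega_{AA}^{-1}\,(I-\Lambda_{AA}).$$
The off-diagonal entries of $K^A$ are supported on $H_A$. By block inversion, the covariance of $X_U$ given $X_{A\setminus U}$ is $(K^A_{UU})^{-1}$. This justifies (P1) and (P2) for infinite graphs. The operator bounds also keep all partial correlations uniformly away from $\pm1$.

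Give the subsets of $V$ the product topology, and let $P_U$ be the coordinate projection onto $U$. The operators $P_UK^VP_U+(I-P_U)$ are strongly continuous in $U$ and have uniformly bounded inverses. Their inverses are therefore strongly continuous too. So $\rho_{ab\cdot S}$ is a continuous function of $S$.

Suppose the model were faithful, and fix $j$. Up to translation, only finitely many pairs $a,b$ are joined by a walk of length at most $j$. For each such pair, the condition $\ell(a,b\mid S)\le j$ depends on finitely many vertices, so it defines a compact family of sets $S$. On this family $|\rho_{ab\cdot S}|$ is continuous and nonzero, and hence has a positive minimum. Thus the model is $\varphi$-faithful for some $\varphi$.

Theorem IV and the suns of A.5.1 then give $\varphi(kL)\le Ce^{-\gamma n}$ for a fixed $L$ and every $n$. This is impossible, and part (a) follows. ∎

## A.6 Proof of Theorem III

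We use the following theorem of Korhonen (2023), which was conjectured by Aboulker et al. (2021).

> For all $j$ and $\Delta'$, every graph of maximum degree at most $\Delta'$ and sufficiently large treewidth contains, as an induced subgraph, a subdivision of the $j\times j$ wall or the line graph of such a subdivision.

We cannot control the lengths of the subdivided edges, so we need the next lemma.

**Lemma 5.** *For all $R\ge2$ and $K$, every subdivision of a sufficiently large wall has an induced subgraph consisting of a cycle and $R$ disjoint paths issuing from it, each at least $K/2$ times as long as the cycle.*

*Proof.* Define a graph $\Phi$ on the pairs $(t,a)$ with $1\le t\le2KR+1$ and $a\in\mathbb Z/2R(R+1)$. It has *circular* edges from $(t,a)$ to $(t,a+1)$, and *slanted* edges from $(t,a)$ to $(t+1,a+1)$ for even $a$.

The graph $\Phi$ is planar with maximum degree three, so a large wall contains a subdivision of it. By first passing to an induced subwall in which every edge is subdivided, we can take this subdivision to be induced, with every edge subdivided. Any union of its subdivided edges is then induced. We measure lengths in the subdivision.

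Let circle $i$ be the shortest circle, and let $L$ be its length. By the symmetry $(t,a)\mapsto(2KR+2-t,\,1-a)$, we may assume $i\le KR+1$. For $1\le j\le R$, let family $j$ consist of the circles
$$i+j,\quad i+j+R,\quad\dots,\quad i+j+(K-1)R.$$
Each family has total length at least $KL$.

Divide the angles into $R+1$ sectors of $2R$ consecutive values, each beginning at an even angle. Assign each circular edge to the sector in which it starts. For each family, at most one sector carries more than half of its length. So some sector carries at most half of every family. Fix that sector.

Start a path at $(i,a)$ for each of the $R$ even angles $a$ in the sector. At an even angle in the sector, follow the slanted edge. Elsewhere, follow the circular edge. This successor rule is injective, and the paths never return to circle $i$, so they are disjoint.

The paths first leave the sector on circles $i+1,\dots,i+R$, and they rise by $R$ on each later passage through it. Each path therefore traverses the part of one family that lies outside the sector. So each has length at least $KL/2$. ∎

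Now let $G$ satisfy the hypotheses of Theorem III, and define $H^\circ$ as in A.5.1. Adding back the sinks adds vertices whose neighborhoods are cliques of size at most $\Delta$. Hence
$$\operatorname{tw}(G)\le\operatorname{tw}(H)\le\max(\operatorname{tw}(H^\circ),\Delta).$$
Every vertex of $H^\circ$ lies in a triangle of $H^\circ$, because it has a child with at least three parents.

Choose a maximal set of centers at pairwise distance at least three in $H^\circ$. A breadth-first forest grown from the centers partitions $H^\circ$ into connected parts of radius at most two. Each part contains all the neighbors of its center, so it contains a triangle. The parts have size bounded in terms of $\Delta$. Contracting them gives a graph $Q$ of bounded degree, whose treewidth is large whenever that of $G$ is.

Suppose the treewidth of $G$ is large in terms of given $R$ and $K$. By Korhonen's theorem and Lemma 5, $Q$ has an induced subgraph that is either $\Gamma$ or the line graph of $\Gamma$. Here $\Gamma$ is a cycle of some length $L\ge R$ together with $R$ paths of length at least $KL/2$.

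In the first case, let $Z(z)$ be the part corresponding to the node $z$. In the second, let $Z(z)$ be the union of the parts corresponding to the edges of $\Gamma$ at $z$. Conditions (T1) and (T2) hold. So does (T3), because every vertex reaches a sink within $D$ steps. We obtain a thick sun whose width $s$ depends only on $\Delta$ and $D$.

Apply Lemma 4. By part (i), the set $V\setminus A$ and the set of its ancestors have size bounded in terms of $\Delta$ and $D$. By (T2), the number of spoiled paths is bounded in the same way.

Let $g$ be as in Lemma 4, and put $k=120g^2$ and $\delta=\lambda^k$. Choose $R$, in terms of $\Delta$, $D$ and $\lambda$, so that Lemma 4 applies and enough rays remain for Theorem IV. A $\varphi$-faithful model with $\varphi(\ell)=\lambda^\ell$ must then satisfy
$$\lambda^{ksL}\le Ce^{-\gamma KL/(2s)}.$$
If $K$ is large in terms of $\Delta$, $D$ and $\lambda$, this fails for every $L\ge1$. So the treewidth of $G$ is bounded in terms of $\Delta$, $D$ and $\lambda$. ∎
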